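# Limits of adjusted least squares fitting of algebraic curves and hypersurfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much accuracy can be gained by replacing the adjusted least squares (ALS) fit of an algebraic hypersurface with another estimator. The noise is isotropic Gaussian with a fixed unknown variance. The $N$ true points are bounded and stay away from singular points, but are otherwise arbitrary. For every irreducible plane curve of degree $r$ and every configuration of true points, we determine the best achievable error, up to a factor independent of $N$ and of the configuration. For lines and conics, ALS achieves this error. For $r\ge3$, it is achieved by an extension of ALS that uses moments up to order $3r-2$ instead of $2r$. The order $3r-2$ cannot be lowered in general: there are configurations on which moments of lower order give no consistent estimator, while the extension has error $O(N^{-1/4})$. In dimension three and higher, such configurations exist for every fixed order of moments. The factor $N^{1/4}$ is the largest that ALS can lose.

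## 1. Introduction

Let $R$ be a real polynomial of degree $r$ in $q\ge2$ variables, and let $V(R)\subset\mathbb R^q$ be its zero set. In the statistical form of the hypersurface fitting problem, $R$ is to be recovered, up to a factor, from the points
$$
d_j=x_j+\widetilde d_j,\qquad x_j\in V(R),\qquad j=1,\dots,N, \tag{1}
$$
where the errors $\widetilde d_j\sim\mathcal N(0,\sigma^2I)$ are independent and $\sigma>0$. The true points $X=(x_1,\dots,x_N)$ are unknown and nonrandom. We call $X$ the *design*.

The ALS estimator removes the bias from a matrix of data moments of order at most $2r$. It was introduced for quadrics by Kukush, Markovsky and Van Huffel [2], see also [3], and extended to higher degrees by Shklyar and by Markovsky. Usevich and Markovsky [1] described the quasi-Hankel structure of the matrix, proved invariance properties, and proposed ALS as a fitting method for general use.

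The known guarantees concern well-spread designs. Let $\lambda_2$ be the second smallest eigenvalue of the unnormalized moment matrix of the true points. Shklyar's consistency theorem [1, Theorem 2] requires $\lambda_2$ to grow linearly in $N$. González-Sanz et al. [4] prove $\sqrt N$-consistency of a debiased moment estimator for general algebraic sets and known noise covariance. In the linear case, consistency is known under conditions of the type $\lambda_2/\sqrt N\to\infty$ [5, 6].

The Kanatani–Cramér–Rao lower bound [7] describes the limit $\sigma\to0$ for fixed $N$. For fixed $\sigma$, there are asymptotic efficiency results for linear models [8] and for models with incidental parameters [9]. Moment methods are also known to be almost efficient in parametric latent-variable models with large noise [10]. These results do not determine the attainable error for a given, possibly almost degenerate, design on a curve, such as a short arc or a few tight clusters.

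**Contribution of the paper.** We compare ALS with all estimators, separately for each bounded design that stays away from the singular points. The error of ALS has the exact order $\min(1,\sqrt N/\lambda_2)$. For irreducible plane curves, the best achievable error is given by the same formula with $\lambda_2$ replaced by a singular value of a *rectangular* quasi-Hankel matrix. Its rows correspond to the monomials of degree at most $\max(r,2r-2)$. For lines and conics the matrix is square, so ALS can be improved by at most a constant factor. For $r\ge3$, we construct designs from Cayley–Bacharach configurations for which the rows of the highest degree are indispensable. For $q\ge3$, no fixed degree is enough. The constants depend on $\sigma$ and on the hypersurface; in particular, we make no claim about the limit $\sigma\to0$.

Several ideas come from earlier work. Measuring difficulty by the hardest single alternative follows Cai and Low [11]. The use of higher moments in errors-in-variables models goes back to Geary [12]. Lemma 3 is an analogue, on a curve, of the interpolation arguments used to compare univariate moments by Wu and Yang [13]. Lemma 5 uses Hoeffding's decomposition; Han and Niles-Weed [14] apply a related expansion to permutation mixtures.

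Section 2 contains the definitions and a summary of the results. Section 3 gives the errors of the estimators, and Section 4 the lower bounds. In Section 5, we find the necessary order of moments. Section 6 contains examples.

## 2. Main notation and background

### 2.1. Polynomials and designs

Let $\mathcal P_s$ be the space of real polynomials of degree at most $s$. We identify a polynomial with its vector of coefficients and use the Euclidean norm. Irreducibility is over $\mathbb R$. We normalize $\|R\|=1$. The *error* of an estimate $\widehat R$ is $\sin\angle(\widehat R,R)$, which is a metric on the projective space.

**Assumption 1.** For fixed $\rho,\kappa>0$, all true points lie in the compact set
$$
K=K(R,\rho,\kappa):=\{x\in V(R)\;:\;|x|\le\rho,\ |\nabla R(x)|\ge\kappa\}.
$$

This assumption is in force throughout. Points may be repeated, and the design may change arbitrarily with $N$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, never depend on $N$ or on the design. They may depend on $q,\sigma,\rho,\kappa$, the degrees and the confidence level, and from Section 4 on also on $R$.

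Put $\mu(f):=\frac1N\sum_jf(x_j)$. For $s\ge r$, define the rectangular quasi-Hankel matrix
$$
\overline\Psi_s:=\big[\mu(x^{\beta+\alpha})\big]_{|\beta|\le s,\ |\alpha|\le r}.
$$
Then $\overline\Psi_sR=0$, and $\|\overline\Psi_sS\|=\max\{\mu(pS):p\in\mathcal P_s,\ \|p\|=1\}$ for $S\in\mathcal P_r$. Let
$$
\tau_s:=\min_{S\perp R,\ \|S\|=1}\|\overline\Psi_sS\|,\qquad \delta_s:=\frac1{1+\sqrt N\,\tau_s}. \tag{2}
$$
Thus $\tau_s$ is the second smallest singular value of $\overline\Psi_s$. In particular, $\tau_r=\lambda_2/N$ is the minimum of $\mu(S^2)$ over the same $S$. By the Cauchy–Schwarz inequality,
$$
\tau_r\le\tau_s\le C\sqrt{\tau_r}. \tag{3}
$$

### 2.2. The ALS estimator and its extension

For $u\in\mathbb R$, let $H_u:=\exp(u\Delta/2)$ act on polynomials, where $\Delta$ is the Laplacian. For $u\ge0$, $H_u$ is convolution with $\mathcal N(0,uI)$, and $H_{-u}$ is the deconvolution of [1]. For a trial variance $t\ge0$, put
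$$
L_t(f):=\frac1N\sum_j(H_{-t}f)(d_j),\qquad \Psi_s(t):=\big[L_t(x^{\beta+\alpha})\big]_{|\beta|\le s,\ |\alpha|\le r}.
$$
The function $\ell(t):=\lambda_{\min}(\Psi_r(t))$ is continuous and $\ell(0)\ge0$. Applying $L_t$ to the square of a coordinate shows that $\ell(t)\to-\infty$ as $t\to\infty$.

The *ALS estimator* $\widehat R_{\rm als}$ is a unit vector in the kernel of $\Psi_r(\widehat t)$, where $\widehat t$ is the smallest root of $\ell$. This is the estimator of [1] for unknown variance, with all monomials of degree at most $r$.

**Definition 1.** Let $s\ge r$ and $A>0$, and let $\widetilde t$ be the smallest solution of $\ell(t)=-A/\sqrt N$. The *extended estimator* $\widehat R_s$ is a unit vector $f\in\mathcal P_r$ that minimizes $\|\Psi_s(\widetilde t)f\|$.

The extended estimator uses moments of order at most $r+s$. It is computed from one polynomial eigenvalue problem and one singular value decomposition.

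### 2.3. The best achievable error

As in [1], the data form an unordered set. An *estimator* is therefore a measurable symmetric function of $d_1,\dots,d_N$.

**Definition 2.** Two pairs $(R,X)$ and $(R',X')$, with the same $N$ and $\sigma$, are *confusable* if $|\mathbf E_XF-\mathbf E_{X'}F|\le1/3$ for every measurable symmetric function $F$ of the data with values in $[0,1]$. We denote by $\omega=\omega(R,X)$ the supremum of $\sin\angle(R,R')$ over all pairs confusable with $(R,X)$ such that $R'\in\mathcal P_r$, $\|R'\|=1$ and $X'$ lies in $K(R',\rho+1,\kappa/2)$.

If two pairs are confusable, then under one of them any estimator has error at least $\frac12\sin\angle(R,R')$ with probability at least $1/3$. To see this, let $F$ be the indicator of the event $\sin\angle(\widehat R,R)<\frac12\sin\angle(R,R')$. The bound holds even if the estimator knows $\sigma$ and both pairs.

We call an estimator *optimal* for a family of hypersurfaces if the following holds for each $R$ in the family. There is a constant $C$ such that, for all large $N$ and all designs in $K$, the error is at most $C\omega$ with probability at least $3/4$.

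Table 1 summarizes the results. Its negative statements hold when $\rho$ is large enough and $\kappa$ is small enough.

**Table 1.** Summary of the results for irreducible hypersurfaces.

| Family | Largest ratio of the ALS error to $\omega$ | Order of moments for an optimal estimator |
|---|---|---|
| $q=2$, $r\le2$ | $\asymp1$ | $2r$ suffices |
| $q=2$, $r\ge3$ | $\asymp N^{1/4}$ | $3r-2$ is necessary and sufficient |
| $q\ge3$, any $r$ | $\asymp N^{1/4}$ | no fixed order suffices |

## 3. Errors of the estimators

### 3.1. Preliminary bounds

Let $e:=L_{\sigma^2}-\mu$, and let $\eta$ be the norm of this functional on $\mathcal P_{r+s}$. For each monomial $f$, $e(f)$ is an average of independent centered variables with bounded variances. Hence $\mathbf E\eta^2\le C/N$. With $u=\sigma^2-t$, we have
$$
L_t(f)=\mu(H_uf)+e(H_uf). \tag{4}
$$

**Lemma 1.** There are constants $C,C_1,h_0>0$ such that

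1. $\|\Psi_s(t)-\overline\Psi_s\|\le C(|t-\sigma^2|+\eta)$ for $0\le t\le\sigma^2+1$;
2. $\ell(t)\ge-C_1\eta$ for $0\le t\le\sigma^2$;
3. $\ell(\sigma^2+h)\le C_1\eta-\kappa^2h/2$ for $0\le h\le h_0$.

*Proof.* The first statement is immediate from (4). The second follows from (4) and from $H_u(f^2)\ge0$ for $u\ge0$. For the third, take $f=R^2$ in (4) and use $\mu(H_{-h}(R^2))=-h\,\mu(|\nabla R|^2)+O(h^2)$. ∎

### 3.2. Exact order of the ALS error

**Theorem 1.** For every $\nu\in(0,1)$ there are $c,C,N_0$ such that, for all $N\ge N_0$ and all designs in $K$, with probability at least $1-\nu$,
$$
c\,\delta_r\le\sin\angle(\widehat R_{\rm als},R)\le C\delta_r .
$$
In particular, ALS is consistent in probability along a sequence of designs in $K$ if and only if $\lambda_2/\sqrt N\to\infty$.

*Proof.* Take $s=r$, and write $\widehat R=\widehat R_{\rm als}$, $\vartheta=\sin\angle(\widehat R,R)$ and $u=\sigma^2-\widehat t$. We work on an event $\eta\le C_2/\sqrt N$ of probability at least $1-\nu/2$, with $N$ large.

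1. (The variance estimate.) We claim that $|u|\le C\eta$ if either $\eta\le c_0\tau_r$ or $\vartheta\le c_0$, where $c_0$ is a small constant.

   Lemma 1(3) gives $u\ge-C\eta$, so assume $u>0$. Put $G=H_u\widehat R$. Then $\|G\|\asymp1$, because $u\le\sigma^2$. For a standard Gaussian vector $Y$, apply Bessel's inequality to $\widehat R(x+\sqrt uY)$ and the orthonormal system $1,Y_1,\dots,Y_q$. Together with (4) and $L_{\widehat t}(\widehat R^2)=0$, this gives
$$
\mu(G^2)+u\,\mu(|\nabla G|^2)\le\mu\big(H_u(\widehat R^2)\big)\le C\eta. \tag{5}
$$
   It suffices to show that $\sin\angle(G,R)$ is below a small constant. Indeed, then $|\nabla G|\ge c$ on $K$, and (5) gives $u\le C\eta$.

   If $\eta\le c_0\tau_r$, this follows from (5) and $\mu(G^2)\ge\tau_r\|G\|^2\sin^2\angle(G,R)$. Now let $\vartheta\le c_0$. For any fixed $u_0>0$, by compactness, $H_u(f^2)(x)$ is bounded away from zero for $u_0\le u\le\sigma^2$, $|x|\le\rho$ and unit $f\in\mathcal P_r$. So (5) forces $u<u_0$ for large $N$. For small $u_0$, the polynomial $G$ is then close to $\widehat R$, and hence to $\pm R$.

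2. (Upper bound.) If $\eta\le c_0\tau_r$, then step 1 and Lemma 1(1) give $\tau_r\vartheta\le\|\overline\Psi_r\widehat R\|\le C\eta$. Otherwise $\tau_r\vartheta\le\eta/c_0$ trivially. Since also $\vartheta\le1$, we get $\vartheta\le C\delta_r$.

3. (Lower bound.) As $\delta_r\le1$, we may assume $\vartheta\le c_0$. Rescale $\widehat R$ to $R+D$ with $\|D\|\le2\vartheta$. Let $S$ attain the minimum in (2). Choose $b$ so that $p=S-bR$ satisfies $\mu(\Delta(pR))=0$. The number $b$ is nonrandom, and it is bounded because $\mu(\Delta(R^2))\ge2\kappa^2$. By (4) and step 1,
$$
0=L_{\widehat t}\big(p(R+D)\big)=\mu(SD)+e(pR)+O(\eta\vartheta+\eta^2).
$$
   Therefore
$$
|e(pR)|\le C\big((\tau_r+\eta)\vartheta+\eta^2\big). \tag{6}
$$
   The variable $Ne(pR)$ is the sum of the independent centered variables $(H_{-\sigma^2}(pR))(d_j)$. Since $pR\ne0$, compactness shows that their variances are bounded below and their third absolute moments are bounded above. By the Berry–Esseen theorem, $|e(pR)|\ge c/\sqrt N$ with probability at least $1-\nu/2$, for small $c$ and large $N$. On this event, (6) gives $\vartheta\ge c\,\delta_r$ for large $N$. ∎

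### 3.3. Error of the extended estimator

**Theorem 2.** Let $s\ge r$ and $\nu\in(0,1)$. There are $A_0$ and $C$ such that, for each $A\ge A_0$, all large $N$ and all designs in $K$, with probability at least $1-\nu$,
$$
\sin\angle(\widehat R_s,R)\le CA\,\delta_s .
$$
The constant $A_0$ can be chosen from $q,r,s,\nu$ and upper bounds for $\rho$ and $\sigma$.

*Proof.* Choose $A_0\ge1$ so that $C_1\eta<A_0/\sqrt N$ with probability at least $1-\nu$. On this event, Lemma 1(2,3) gives $\sigma^2<\widetilde t\le\sigma^2+4A/(\kappa^2\sqrt N)$ for large $N$. Hence $E:=\Psi_s(\widetilde t)-\overline\Psi_s$ has norm at most $CA/\sqrt N$. Comparing $\widehat R_s$ with $R$ in the minimization, we get
$$
\tau_s\sin\angle(\widehat R_s,R)\le\|\overline\Psi_s\widehat R_s\|\le\|\Psi_s(\widetilde t)R\|+\|E\|\le2\|E\|.
$$
Since the error is also at most $1$, the bound follows. ∎

## 4. Lower bounds for all estimators

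We move the true points from $V(R)$ to $V(R+tS)$, each by an amount proportional to the value of $S$ at that point. Up to a bounded remainder, a symmetric statistic sees this motion only through averages $\mu(Sf)$ with analytic $f$. On a plane curve, all such averages are controlled by finitely many of them.

### 4.1. Interpolation on plane curves

We first recall classical facts on complete intersections; see, e.g., [15].

**Lemma 2.** Let $q=2$, let $R$ be irreducible of degree $r$, and let $S\in\mathcal P_r$ not be a multiple of $R$. Then $R$ and $S$ have at most $r^2$ common zeros, and the following hold.

1. Let $z_1,\dots,z_n$ be distinct regular points of $V(R)$ at which $S$ vanishes. Let $\gamma_i(\zeta)$ be a regular analytic parametrization of the curve with $\gamma_i(0)=z_i$, and let $m_i$ be the order of $S\circ\gamma_i$ at $0$. Then the jets $p\circ\gamma_i \bmod\zeta^{m_i}$, $i=1,\dots,n$, can be prescribed simultaneously and arbitrarily by a polynomial $p$ of degree at most $2r-2$.
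2. If there are $r^2$ distinct common zeros, then $\nabla R$ and $\nabla S$ are independent at each of them. The elements of $\mathcal P_r$ that vanish at all of them form $\operatorname{span}(R,S)$.

*Proof.* The homogenizations of $R$ and $S$ to degree $r$ are coprime. They generate the saturated ideal of a scheme of length $r^2$ in the projective plane, with Hilbert series
$$
(1+\zeta+\dots+\zeta^{r-1})^2/(1-\zeta).
$$
The coefficient of $\zeta^{2r-2}$ is $r^2$. So the forms of degree $2r-2$ restrict surjectively to this scheme and to each of its subschemes, which gives statement 1. In statement 2 the scheme is reduced, and the part of its ideal of degree $r$ is spanned by the two generators. ∎

**Lemma 3.** Let $q=2$, let $R$ be irreducible of degree $r$, and let $s=\max(r,2r-2)$. Let $\Omega\subset\mathbb C^2$ be an open neighborhood of $K$. There is $C$ such that
$$
|\mu(Sf)|\le C\,\|\overline\Psi_sS\|\,\sup_\Omega|f|
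$$
for all designs in $K$, all unit $S\in\mathcal P_r$ with $S\perp R$, and all bounded holomorphic $f$ on $\Omega$.

*Proof.* Let $|f|\le1$ on $\Omega$. It suffices to find a complex polynomial $p$ of degree at most $s$ with
$$
\|p\|\le C,\qquad |f-p|\le C|S|\quad\text{on }K. \tag{7}
$$
Indeed, then $|\mu(Sf)|\le|\mu(Sp)|+C\mu(S^2)\le C\|\overline\Psi_sS\|$. By compactness, it suffices to prove (7), with one constant, for all $S$ near a fixed unit $S_0\perp R$.

Let $z_1,\dots,z_n$ be the zeros of $S_0$ in $K$. If there are none, take $p=0$. Otherwise, parametrize the complex curve near $z_i$ by a map $\gamma_i$ into $\Omega$, holomorphic near the closed unit disc, such that $\gamma_i(0)=z_i$ and $S_0\circ\gamma_i$ vanishes only at $0$. Let $\mathcal B$ be the Banach space of bounded holomorphic functions on the open unit disc. Consider the operator
$$
\mathcal T_S:(\mathcal P_s\otimes\mathbb C)\times\mathcal B^n\to\mathcal B^n,\qquad (p,w_1,\dots,w_n)\mapsto\big(p\circ\gamma_i+(S\circ\gamma_i)\,w_i\big)_{i=1}^n .
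$$
By Lemma 2(1), $\mathcal T_{S_0}$ is surjective: match the jets by $p$, and divide the remainders by $S_0\circ\gamma_i$.

The operator $\mathcal T_S$ depends continuously on $S$ in norm. By the open mapping theorem and successive approximation, it is surjective for all $S$ near $S_0$, and the elements of the unit ball have preimages of uniformly bounded norm. A preimage of $(f\circ\gamma_i)_i$ gives (7) on fixed neighborhoods of the points $z_i$ in $K$. On the rest of $K$ we have $|S|\ge c$ for $S$ near $S_0$, so (7) holds there too. ∎

### 4.2. Motion of the true points

In this and the next subsection, $q$ is arbitrary.

**Lemma 4.** There are $t_0>0$ and a bounded open neighborhood $\Omega\subset\mathbb C^q$ of $K$ with the following property. For each unit $S\in\mathcal P_r$ there is a holomorphic map $W:\Omega\times\{|t|<2t_0\}\to\mathbb C^q$, real for real arguments, such that $W(z,0)=0$, $|\partial_tW|\le C$ for $|t|\le t_0$, and
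$$
z+S(z)W(z,t)\in V(R+tS)\qquad\text{for }z\in K,\ 0\le t\le t_0 .
$$

*Proof.* The field $v=\nabla R/\sum_i(\partial_iR)^2$ is holomorphic and bounded on some bounded neighborhood $\Omega$ of $K$. Write
$$
R(z+\xi v(z))=R(z)+\xi+\xi^2R_2(z,\xi),\qquad S(z+\xi v(z))=S(z)+\xi S_1(z,\xi).
$$
Here $R_2$ and $S_1$ are polynomials in $\xi$ with uniformly bounded holomorphic coefficients. For $z\in K$, the point $z+S(z)w\,v(z)$ is a zero of $R+tS$ whenever
$$
w=-t-S(z)w^2R_2(z,S(z)w)-tw\,S_1(z,S(z)w).
$$
For small $t_0$, the right-hand side is a contraction of the disc $|w|\le4t_0$, uniformly in $z\in\Omega$, $|t|<2t_0$ and $S$. Its fixed point $w(z,t)$ is a uniform limit of the iterates starting from $0$. So it is holomorphic, real for real arguments, and zero for $t=0$. Take $W=wv$. Cauchy's estimate bounds $\partial_tW$. ∎

### 4.3. Symmetric statistics

**Lemma 5.** Let $F$ be a measurable symmetric function of the data with values in $[0,1]$. Put $U(X)=\mathbf E_XF$ for $X\in(\mathbb R^q)^N$, and let $\nabla_j$ denote the gradient in $x_j$. For every $X$ with all $|x_j|\le\rho+1$, there is an entire map $g:\mathbb C^q\to\mathbb C^q$ such that
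$$
\sum_{j=1}^N|\nabla_jU(X)-g(x_j)|^2\le\frac CN,\qquad \sup_{|z|\le M}|g(z)|\le\frac{C_M}{\sqrt N}\quad\text{for all }M>0 .
$$
The constants do not depend on $F$, $X$ or $N$.

*Proof.* Let $c_\alpha$, $\alpha\in\mathbb Z_+^{Nq}$, be the coefficients of $Y\mapsto F(X+\sigma Y)$ in the orthonormal Hermite basis. Then $\sum c_\alpha^2\le1$. The generating function of the Hermite polynomials gives
$$
U(X+h)=\sum_\alpha c_\alpha\frac{(h/\sigma)^\alpha}{\sqrt{\alpha!}},\qquad h=(h_1,\dots,h_N).
$$
For $I\subset\{1,\dots,N\}$, let $U_I$ be the sum of the terms that involve exactly the blocks $h_i$, $i\in I$. Let $a_I^2$ be the sum of the corresponding $c_\alpha^2$, so that $\sum_Ia_I^2\le1$. By the Cauchy–Schwarz inequality, for complex $h$,
$$
|U_I(h)|\le a_I\exp\Big(\sum_{i\in I}\frac{|h_i|^2}{2\sigma^2}\Big).
$$
By Cauchy's estimate, for $|I|\le2$ the gradient of $U_I$ is $O(a_I)$ on bounded sets. Define
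$$
g(z):=\frac1N\sum_{i=1}^N\nabla U_{\{i\}}(z-x_i).
$$
The bound for $g$ follows from $\sum_ia_{\{i\}}\le\sqrt N$.

For $i\ne j$, exchanging $x_i$ and $x_j$ amounts to the shift $h_i=x_j-x_i$, $h_j=x_i-x_j$, with all other blocks zero. Since $U$ is symmetric,
$$
\nabla_jU(X)=\nabla_iU(X+h)=\nabla U_{\{i\}}(x_j-x_i)+O(a_{\{i,j\}}).
$$
For $i=j$ the same identity holds without the remainder. Averaging over $i$ gives
$$
|\nabla_jU(X)-g(x_j)|^2\le\Big(\frac CN\sum_{i\ne j}a_{\{i,j\}}\Big)^2\le\frac{C^2}N\sum_{i\ne j}a_{\{i,j\}}^2 .
$$
Summation over $j$ completes the proof. ∎

### 4.4. The best achievable error for a given design

**Theorem 3.** The following hold for every $N$ and every design in $K$.

1. For any $q\ge2$ and $s\ge r$, we have $cN^{-1/4}\delta_r\le\omega\le C\delta_s$.
2. If $q=2$, $R$ is irreducible of degree $r$ and $s=\max(r,2r-2)$, then
$$
\omega\asymp\delta_s .
$$
   Moreover, the lower bound is attained by a confusable pair whose own value of $\delta_s$ lies between $\delta_s/2$ and $2\delta_s$.

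*Proof.*

1. (Upper bound.) Let $(R',X')$ be a pair as in Definition 2, with matrix $\overline\Psi_s'$. For large $C$, the event $\|\Psi_s(\sigma^2)-\overline\Psi_s\|\le C/\sqrt N$ has probability at least $0.9$ under $X$, and hence more than $1/2$ under $X'$. The analogous event for $\overline\Psi_s'$ has probability at least $0.9$ under $X'$. The two events intersect, so $\|\overline\Psi_s-\overline\Psi_s'\|\le2C/\sqrt N$. Therefore $\tau_s\sin\angle(R,R')\le\|\overline\Psi_sR'\|\le2C/\sqrt N$, which gives $\omega\le C\delta_s$.

2. (A path of designs.) Fix a unit $S\perp R$. With $W$ from Lemma 4, let $X(t)$ consist of the points $x_j(t)=x_j+S(x_j)W(x_j,t)$. Let $R_t$ be $R+tS$, normalized. For $t$ below a small constant, $X(t)$ lies in $K(R_t,\rho+1,\kappa/2)$ and $\sin\angle(R,R_t)\ge t/2$.

   Let $F$ and $U$ be as in Lemma 5, and let $g_t$ be the map which that lemma gives at $X(t)$. Then
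$$
\frac{d}{dt}U(X(t))=\sum_jS(x_j)\,\partial_tW(x_j,t)\cdot\nabla_jU(X(t))=N\mu(Sf_t)+O(1), \tag{8}
$$
   where $f_t(z)=\partial_tW(z,t)\cdot g_t\big(z+S(z)W(z,t)\big)$ and the product is bilinear. The remainder is bounded by the Cauchy–Schwarz inequality and Lemma 5. The function $f_t$ is holomorphic on $\Omega$ and bounded there by $C/\sqrt N$.

3. (Any dimension.) Choose $S$ with $\mu(S^2)=\tau_r$. Then (8) is at most $C(1+\sqrt{N\tau_r})\le CN^{1/4}/\delta_r$ in absolute value. Hence $(R_t,X(t))$ is confusable with $(R,X)$ for $t=cN^{-1/4}\delta_r$.

4. (Plane curves.) Choose $S$ with $\|\overline\Psi_sS\|=\tau_s$. By Lemma 3, (8) is at most $C(1+\sqrt N\tau_s)$ in absolute value. Hence $(R_t,X(t))$ is confusable with $(R,X)$ for $t=c\,\delta_s$.

   Finally, the derivative in $t$ of each moment of $X(t)$ has the form $\mu(Sf)$ with $f$ holomorphic and bounded on $\Omega$. By Lemma 3 again, $\overline\Psi_s$ changes by at most $Ct\tau_s$ in norm along the path. For small $c$, its second smallest singular value therefore changes by at most $\tau_s/2$. ∎

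Theorems 1–3 give the positive statements of Table 1.

**Corollary 1.** ALS is optimal for lines and for irreducible conics in the plane. For $r\ge3$ and large enough $A$, the estimator $\widehat R_{2r-2}$, which uses moments of order at most $3r-2$, is optimal for irreducible plane curves of degree $r$. In every dimension and degree, the error of ALS is $O(N^{1/4}\omega)$ in probability.

## 5. The necessary order of moments

The *moment array of order $k$* consists of the sums $\sum_jd_j^\alpha$ with $|\alpha|\le k$.

**Theorem 4.** Let $R$ be irreducible of degree $r$, and assume one of the following.

- (a) $q=2$, $r\ge3$, $k=3r-3$, and some $S\in\mathcal P_r$, not a multiple of $R$, vanishes at $r^2$ distinct real points of $V(R)$.
- (b) $q\ge3$, $k\ge2r$ is arbitrary, and $V(R)$ has a regular real point.

Then there are $\rho,\kappa$, an integer $s\ge r$, equal to $2r-2$ in case (a), and an irreducible unit polynomial $R'\ne\pm R$ of degree $r$ with the following property. For every positive sequence $\varepsilon=\varepsilon_N\to0$ and all large $N$, there are designs $X$ in $K(R,\rho,\kappa)$ and $X'$ in $K(R',\rho,\kappa)$ such that

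1. $\tau_r\asymp\varepsilon^2$ and $\tau_s\asymp\varepsilon$ for both designs;
2. the laws of the moment array of order $k$ under $X$ and $X'$ are at total variation distance at most $C\sqrt N\varepsilon^2+o(1)$.

*Proof.* Both designs are small perturbations of one finite set that lies on both hypersurfaces. The perturbations are invisible, to first order, in the moments of order at most $k$.

1. (The finite set.) We construct $S\in\mathcal P_r$ and a finite set $Z$ of regular points of $V(R)$ such that
$$
\{f\in\mathcal P_r:f|_Z=0\}=\operatorname{span}(R,S), \tag{9}
$$
   and such that $\mathcal P_s$ interpolates arbitrary values on $Z$. In case (a), take the $r^2$ given points and apply Lemma 2.

   In case (b), let $m=\dim\mathcal P_r$. A polynomial that vanishes at all regular points of $V(R)$ is a multiple of $R$, since the common zeros of coprime polynomials have dimension at most $q-2$. So the evaluations at regular points span the dual of $\mathcal P_r/\mathbb RR$. Start with the evaluation and a nonzero tangential derivative at a regular point $z_1$. Complete them to a basis of this dual by evaluations at regular points $z_2,\dots,z_{m-2}$. Let $S$ vanish at all $z_i$ and have that tangential derivative equal to $1$.

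   Near $z_1$, the gradients of $R$ and $S$ are independent, so $V(R)\cap V(S)$ is a manifold of dimension $q-2\ge1$. Let $Z$ consist of the points $z_i$ and of more than $\dim\mathcal P_k$ further points of this manifold near $z_1$. Take $s=\max(r,|Z|-1)$.

   In both cases, let $R'$ be $R+aS$, normalized, for a small fixed $a\ne0$. Then $R'$ has degree $r$ and is regular on $Z$. It is irreducible, because the reducible forms of degree $r$ form a closed set. Choose $\rho,\kappa$ so that the inequalities in Assumption 1 are strict on $Z$ for both polynomials. Steps 2–4 are written for $R$ and apply equally to $R'$.

2. (A linear relation.) At the points $z\in Z$ where the two gradients are independent, choose $T_z$ with $T_z\cdot\nabla R(z)=0$ and $T_z\cdot\nabla S(z)=1$. At any other points of $Z$, put $T_z=0$ and $c_z=0$. We claim that there are numbers $b_z,c_z$, with some $c_z\ne0$, such that
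$$
\sum_{z\in Z}\big(b_zh(z)+c_zT_z\cdot\nabla h(z)\big)=0\qquad\text{for all }h\in\mathcal P_k. \tag{10}
$$
   In case (b), there are more than $\dim\mathcal P_k$ derivative functionals, so we can take all $b_z=0$.

   In case (a), the $2r^2$ functionals $h(z)$ and $T_z\cdot\nabla h(z)$ vanish on the subspace $R\,\mathcal P_{2r-3}+S^2\mathcal P_{r-3}$ of $\mathcal P_{3r-3}$. The sum is direct, since $R$ is coprime to $S$ and has degree $r$. Its codimension is
$$
\binom{3r-1}2-\binom{2r-1}2-\binom{r-1}2=2r^2-1.
$$
   Hence the functionals are dependent. The evaluations alone are independent by Lemma 2(1), so some $c_z\ne0$.

3. (The design.) Let $n=|Z|$. Choose points $z(\varepsilon)\in V(R)$ with $z(\varepsilon)=z+\varepsilon c_zT_z+O(\varepsilon^2)$. Let $X$ contain
$$
N_z=\frac Nn(1+\varepsilon b_z)+O(1)
$$
   copies of $z(\varepsilon)$. We can arrange $\sum N_z=N$, because (10) with $h=1$ gives $\sum b_z=0$. By (10), for each $h\in\mathcal P_k$,
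$$
\mu(h)=\frac1n\sum_{z\in Z}h(z)+O(\varepsilon^2+N^{-1}). \tag{11}
$$

4. (Singular values.) Modulo $R$, a unit polynomial $f\perp R$ in $\mathcal P_r$ can be written as $\beta S+f_0$, where $f_0\perp\operatorname{span}(R,S)$ and $|\beta|+\|f_0\|\asymp1$. Then
$$
f(z(\varepsilon))=f_0(z)+\varepsilon\beta c_z+O\big(\varepsilon\|f_0\|+\varepsilon^2|\beta|\big).
$$
   By (9), the vector $(f_0(z))_z$ has norm $\asymp\|f_0\|$. It is orthogonal to $(c_z)_z$, by (10) with $h=Sf_0$; here we use $k\ge2r$. Consequently
$$
\mu(f^2)^{1/2}\asymp\|f_0\|+\varepsilon|\beta|,
$$
   and minimizing over $f$ gives $\tau_r\asymp\varepsilon^2$.

   For small $\varepsilon$, interpolation by $\mathcal P_s$ at the points $z(\varepsilon)$ is uniformly bounded. So there is $p\in\mathcal P_s$ that equals $f$ at these points and has $\|p\|\le C\mu(f^2)^{1/2}$. Hence
$$
\|\overline\Psi_sf\|\ge\mu(pf)/\|p\|\ge c\,\mu(f^2)^{1/2}\ge c\,\varepsilon .
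$$
   Together with (3), this proves statement 1.

5. (The moment arrays.) We use Prokhorov's theorem in its multivariate form; see [16]. It concerns i.i.d. random vectors with a finite nonsingular covariance, some partial sum of which has a density. It states that their normalized sums converge to the Gaussian law in total variation.

   Let $\psi(y)$ be the vector of nonconstant monomials of degree at most $k$. No nontrivial combination of them is constant. Therefore $\psi(\widetilde d_1)$ has a nonsingular covariance, and the vectors $\partial_i\psi(y)$, over all $i$ and $y$, span the whole space. For some $l$, the polynomial map $(y_1,\dots,y_l)\mapsto\sum\psi(y_j)$ thus has a surjective differential at one point, and hence almost everywhere. So $\sum_{j\le l}\psi(\widetilde d_j)$ has a density, and the theorem applies.

   We have $\psi(x+y)=\psi(x)+B(x)\psi(y)$, where $B(x)$ is an invertible matrix that is polynomial in $x$. Apply Prokhorov's theorem to the errors in each of the $n$ groups of equal true points. Affine maps do not increase total variation distance. So the law of $\sum_j\psi(d_j)$ is within $o(1)$ of the Gaussian law with mean $N\mu(H_{\sigma^2}\psi)$ and covariance $N(\Gamma+o(1))$, where
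$$
\Gamma=\frac1n\sum_{z\in Z}B(z)\operatorname{Cov}\big(\psi(\widetilde d_1)\big)B(z)^\top .
$$
   The matrix $\Gamma$ is positive definite and is the same for $X$ and $X'$. By (11), the two means differ by $O(N\varepsilon^2+1)$. The two Gaussian laws are therefore at distance at most $C\sqrt N\varepsilon^2+o(1)$, which proves statement 2. ∎

Take $\varepsilon=cN^{-1/4}$ with small $c$, so that the distance in statement 2 is eventually below $1/3$. Then $\delta_r\asymp1$ and $\delta_s\asymp N^{-1/4}$. Theorems 1–3 and the argument after Definition 2 give the remaining entries of Table 1.

**Corollary 2.** Under the assumptions of Theorem 4, there are two sequences of designs, on $V(R)$ and on $V(R')$, with the following properties.

1. For both sequences, $\omega\asymp N^{-1/4}$. With any prescribed probability less than one, and for large $N$, the extended estimator with large enough $A$ has error $O(N^{-1/4})$, while the error of ALS is bounded away from zero.
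2. For all large $N$, every estimator that depends only on the moment array of order $k$ has error at least $\frac12\sin\angle(R,R')$ with probability at least $1/3$ under one of the two designs.

**Note 1.** The intersection condition in (a) holds if some line meets $V(R)$ in $r$ distinct real points. Nearby parallel lines then do so as well, and we take for $S$ the product of the equations of $r$ of them. In particular, it holds for every irreducible cubic, by taking a general line through two real points. It also holds for $y=(x-1)\cdots(x-r)$, so case (a) occurs in every degree $r\ge3$.

## 6. Examples

**Example 1** (A short arc). Take $N\ge5$ true points on an irreducible conic, equally spaced in a regular analytic parameter $\zeta\in[-h,h]$, with $h$ small. A polynomial $S\in\mathcal P_2$ that is not a multiple of $R$ vanishes to order at most $4$ at $\zeta=0$. So its first five Taylor coefficients $a_0,\dots,a_4$ are coordinates on the five-dimensional space $\mathcal P_2/\mathbb RR$, and $\mu(S^2)\asymp\sum_ia_i^2h^{2i}$. Thus $\tau_2\asymp h^8$, and the best achievable error has order $\min(1,N^{-1/2}h^{-8})$. At a fixed noise level, recovering the conic takes on the order of $h^{-16}$ points, for ALS and for any other method.

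**Example 2** (Nine points on a cubic). Let $R$ be proportional to $x^3-x-2(y^3-y)$, let $S=y^3-y$, and let $Z=\{-1,0,1\}^2$. Put $a_{\pm1}=\frac12$ and $a_0=-1$. Then (10) holds for $k=6$ with
$$
c_{(i,j)}=a_ia_j,\qquad T_{(i,j)}=(2a_i,a_j),\qquad b_{(i,j)}=-a_ia_j\big(3i+\tfrac32j\big).
$$
On the resulting design, ALS needs $N\gg\varepsilon^{-4}$ points for its error to tend to zero. Once the moments of order $7$ are added, $N\gg\varepsilon^{-2}$ points are enough.

**Example 3** (The eight curve). The curve $x^4=x^2-y^2$ from the experiments in [1] is irreducible, and it meets the line $y=1/4$ in four distinct real points. ALS uses moments up to order $8$. For designs that stay away from the node, order $10$ gives an optimal estimator. For some of these designs, order $9$ cannot distinguish the curve from another fixed quartic.

## 7. Conclusions

For bounded designs away from singular points and a fixed noise level, we found the best achievable error on every irreducible plane curve, up to a constant factor. ALS attains it for lines and conics. In all other degrees and dimensions, there are hypersurfaces and designs on which ALS loses a factor of order $N^{1/4}$, and it never loses more. In the plane, the loss is removed by adding rows to the quasi-Hankel matrix up to moments of order $3r-2$, and this order is the smallest that works for all irreducible curves of degree $r\ge3$. We have not determined the exact order of $\omega$ for reducible curves, for designs that approach a singular point, or for general designs in dimension three and higher.
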